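# Learn Any Equilibrium Automaton (If It Wastes Few States)!

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who plays a repeated game against an unknown finite automaton may need exponential time to learn it, even when the automaton is a Nash equilibrium strategy. We show that with two players this difficulty comes from states that could have been saved.

Suppose the automaton has $n$ states and belongs to an equilibrium of a discounted game in which neither player can save more than $W$ states without losing payoff. Then it can be learned exactly in time $2^{O(W)}\,\mathrm{poly}(n)$. The learner needs no resets, no teacher and no knowledge of the payoffs. Every equilibrium of the Abreu–Rubinstein machine game is learnable in polynomial time, under discounting and also under the limit of means.

The exponential dependence on $W$ is necessary. With three players, learning can take exponential time even when $W=0$.

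**Keywords:** learning, repeated games, automata, complexity costs

## 1 Introduction

In an equilibrium of a repeated game, each player responds correctly to the whole of the other's strategy, including threats that are never carried out. A newcomer observes only moves. Can she acquire the knowledge that equilibrium presumes, in reasonable time, just by playing?

Mor, Goldman and Rosenschein [1996] studied this question for a player A who is committed to a finite automaton and a player B who must learn it. They showed that equilibrium alone does not help B, because A can hide a combination lock in his automaton. They argued that a notion of simplicity beyond the number of states is needed. The notion they proposed leaves $O(n^3)$ automata with $n$ states for the Prisoner's Dilemma, few enough to enumerate.

We show that in the standard equilibrium model with complexity costs, the number of states is enough. What matters is how many states the players *waste*, that is, how many they could save while still playing best replies. Our main result, Theorem 4, is that in every finite two-player game an $n$-state automaton with waste $W$ can be learned in time

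$$2^{O(W)}\,\mathrm{poly}(n).$$

B learns A's entire continuation strategy, including the threats. Enumeration cannot achieve this, since there are exponentially many equilibrium automata even for $W=0$. A lower bound of $2^{\Omega(W)}$ shows that logarithmic waste is exactly the range in which polynomial-time learning can be guaranteed.

The idea is that whatever is hard for B to guess points to states that A could do without. We use this twice. First we shrink A's automaton by folding its repeated stretches. Then we shrink it by replacing part of it with B's own model of it.

### 1.1 Related Work

Automata were introduced as boundedly rational players by Neyman [1985] and Rubinstein [1986]. Abreu and Rubinstein [1988] proved that when both players economize on states, their automata have equal size and their actions correspond one to one along the play. Our Lemma 1.1 is a quantitative form of this correspondence, and its first step is their merging argument. We also use the complexity of a play, as in [Neyman, 1998]. Later work on state costs, such as [Chen, 2010; Hernández and Solan, 2016; Muhammad and Joseph, 2026], asks which outcomes are equilibria. We know of no earlier polynomial bound on the time needed to learn these equilibria.

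Fortnow and Whang [1994] showed that an unknown automaton can be beaten at matching pennies after polynomially many rounds. They also showed that the Prisoner's Dilemma may require exponentially many, because of combination locks of the kind introduced by Moore [1956]. Efficient learners are known when a random walk covers the automaton quickly [Freund *et al.*, 1995; Ron and Rubinfeld, 1997]. The automata studied here can have exponential cover time.

Angluin [1987] learns arbitrary automata, given resets and a teacher who supplies counterexamples. Rivest and Schapire [1993] replace the resets by homing sequences, and Section 4.3 adapts their method. For general automata they still need the teacher.

The classical substitute for a teacher is the test of Vasilevskii [1973] and Chow [1978]. Its cost is exponential in the number of states by which the hidden automaton exceeds the current model, and early in learning that number is close to $n$. Vaandrager and Melse [2025] show that the test also works if every hidden state is a few steps from a state the model can reach. Equilibrium automata need not have this property. Our Lemma 4.1 builds on the Vasilevskii–Chow argument, but its cost is exponential only in $W$, however small the current model is.

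### 1.2 Outline of this paper

Section 2 defines the model and the class of *thrifty* automata. Section 3 shows that B's side of the play against such an automaton has a short description. Section 4 gives two lower bounds, followed by the main theorem and its algorithm.

## 2 Preliminaries

Players A and B have finite action sets $\alpha^A,\alpha^B$ and payoff functions $\pi_A,\pi_B$. In each round they move simultaneously and then observe each other's action. A payoff stream is evaluated by its discounted sum, with factor $\delta\in(0,1)$, or by the limit of means. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on the numbers of actions.

In the Prisoner's Dilemma (PD) the actions are $C$ and $D$. Mutual $C$ pays $R$ and mutual $D$ pays $P$. A lone defector receives $T$ and the other player $S$, where $T>R>P>S$. We write $r_0$ for the least integer with $r_0(R-P)>T-R$.

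**Def. 1 [Automata]** *An automaton $M$ for A has $|M|$ states, one of them initial. In state $q$ it plays an action $\lambda(q)$, and if B plays $b$ it moves to the state $q\cdot b$. For a word $w$ of B's actions, $\mathrm{out}(q,w)$ is the sequence of $|w|$ actions that $M$ plays from $q$ while B plays $w$, and $q\cdot w$ is the resulting state.*

Automata for B are defined symmetrically. A word $w$ *separates* $q$ and $q'$ if $\mathrm{out}(q,w)\ne\mathrm{out}(q',w)$. States that no word separates are *equivalent*. An automaton is *connected* if every state can be reached from every other. In constructions, unspecified transitions are arbitrary.

**Def. 2 [Plays and lassos]** *A play is a sequence $\omega=(a_1,b_1),(a_2,b_2),\dots$ of action pairs. An automaton for A is compatible with $\omega$ if it plays $a_1,a_2,\dots$ when B plays $b_1,b_2,\dots$. The least size of such an automaton is $\mathrm{comp}_A(\omega)$, and $\mathrm{comp}_B(\omega)$ is defined symmetrically.*

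*A lasso of length $N$ in an automaton is a path from the initial state through $N$ distinct states, followed by a transition back to one of them. Its play is obtained by repeating the resulting cycle forever.*

We identify a lasso with its play. A lasso of length $N$ gives *either* player a compatible automaton with $N$ states.

Under discounting, let $\mathrm{val}(q)$ be the most B can obtain from state $q$. The transition from $q$ on $b$ is *tight* if
$$\mathrm{val}(q)=\pi_B(\lambda(q),b)+\delta\,\mathrm{val}(q\cdot b).$$
Every state has a tight transition, and B plays a best reply exactly when she uses only tight transitions. In particular, some lasso is a best reply. Under the limit of means, a lasso ending in a reachable cycle of largest mean is a best reply.

**Def. 3 [$W$-equilibrium]** *Let $W\ge0$ be an integer. A profile of automata $(M_i)$ is a $W$-equilibrium if, for each player $i$, $M_i$ is a best reply to the others, and every automaton that is such a best reply has at least $|M_i|-W$ states.*

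Every Nash equilibrium in automata is a $W$-equilibrium for some $W$. The two-player $0$-equilibria are the equilibria of [Abreu and Rubinstein, 1988] with lexicographic complexity costs.

An equilibrium with a positive price per state is also a $0$-equilibrium. Each player has a best reply no larger than the other's automaton, so the two sizes are equal. Each automaton must therefore be a best reply, and a smallest one.

**Def. 4 [Thrifty automata]** *An automaton $M$ for A is $W$-thrifty if at least one of the following holds:*

*(a) $M$ belongs to a $W$-equilibrium of some discounted two-player game;*

*(b) $M$ has a lasso $\omega$ with $\mathrm{comp}_A(\omega)\ge|M|-W$.*

Condition (b) mentions neither payoffs nor B's complexity. It lets us cover further kinds of equilibria in Propositions 1 and 2.

**Def. 5 [Learning]** *B learns $M$ in time $t$ with error $\eta$ if, from any starting state of $M$, she stops within $t$ rounds and $t$ computation steps, and with probability at least $1-\eta$ she outputs an automaton whose initial state is equivalent to the current state of $M$.*

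B may toss coins. She sees only A's actions and cannot reset $M$.

## 3 The Structure of Thrifty Automata

We describe B's actions by a rule that is allowed to see A's *current* action. B cannot apply such a rule to A, but she can apply it to a model of A.

**Def. 6 [Keys]** *A key consists of a map $\varphi:\alpha^A\to\alpha^B$ and a list $(u_1,c_1),\dots,(u_k,c_k)$, where each cue $u_j$ is a nonempty word over $\alpha^A$ and $c_j\in\alpha^B$. Its size is $\sum_j|u_j|$.*

*The key answers a sequence $a_1,a_2,\dots$ as follows. Put $t_0=0$, and let $t_j$ be the first round $t>t_{j-1}$, if any, in which $u_j$ is a suffix of $a_{t_{j-1}+1}\cdots a_t$. The answer is $c_j$ in round $t_j$, and $\varphi(a_t)$ in every other round $t$.*

*A finite sequence of action pairs has this key if B's actions in it are the key's answers to A's.*

We need two simple facts.

- There are $2^{O(s+1)}$ keys of size at most $s$. To encode the list, write out the cues and tag the last letter of $u_j$ with $c_j$.
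- Every sequence of $s$ pairs has a key of size $s$, with a one-letter cue for each round.

Given $W$ and an $n$-state automaton, a *piece* is a path of at most $n$ steps, possibly empty, whose action pairs have a key of size at most $6W+1$.

**Theorem 1** *Let $M$ be $W$-thrifty, with $n$ states. Then $M$ is compatible with a play $\omega$ such that:*

1. *$\mathrm{comp}_A(\omega)\ge n-W$;*
2. *if $M$ visits $p$ and later $p'$ during $\omega$, then some path from $p$ to $p'$ consists of at most five pieces.*

**Proof.** We first treat a single lasso, and then equilibria, whose play need not be a lasso.

**Lemma 1.1** *Let $\omega$ be a lasso of length $N$ in an automaton of either player, with $\mathrm{comp}_A(\omega)\ge N-W$. Then every stretch of consecutive rounds among the first $N$ has a key of size at most $3W$.*

**Proof.** Regard the positions $1,\dots,N$ as states of an automaton for A. Position $t$ plays $a_t$ and has a single specified transition, on $b_t$, to the next position of the lasso. Any identification of positions that creates no conflict of actions or transitions gives an automaton compatible with $\omega$. It therefore saves at most $W$ states.

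*There are few exceptions.* Take a maximal family of disjoint pairs $\{s,t\}$ with $a_s=a_t$ and $b_s\ne b_t$. Identifying the two members of each pair creates no conflict, so there are at most $W$ pairs. By maximality, some map $\varphi$ satisfies $b_t=\varphi(a_t)$ at all unpaired positions. Call $t$ an *exception* if $b_t\ne\varphi(a_t)$. There are at most $2W$ exceptions.

*Each exception has a cue.* Let $t_1<\dots<t_k$ be the exceptions in the given stretch, and let the stretch begin at $t_0+1$. Consider the word
$$v_j=a_{t_{j-1}+1}\cdots a_{t_j}.$$
Let $\ell_j\ge0$ be the length of its longest suffix that also occurs in $v_j$ with an earlier endpoint. The two occurrences may overlap. Then $\ell_j<|v_j|$, and the suffix $u_j$ of length $\ell_j+1$ occurs in $v_j$ only at the end. So $\varphi$ and the list $(u_j,b_{t_j})$ form a key for the stretch, of size $k+\sum_j\ell_j$.

*Long cues waste states.* Suppose $\ell_j>0$, and let the earlier occurrence end at $t_j-d$. The interval
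$$J=\{t_j-\ell_j-d+1,\dots,t_j\}$$
lies in $(t_{j-1},t_j]$, and A's actions on it have period $d$. Identify the positions of $J$ that are congruent modulo $d$. This saves $\ell_j$ states.

To check for conflicts, let $s<t$ be identified. They play the same action. If $t<t_j$, their successors $s+1$ and $t+1$ are also identified. If $t=t_j$, then $t$ is an exception and $s$ is not. Hence $b_s=\varphi(a_t)\ne b_t$, and their transitions are on different inputs.

The intervals $J$ for different $j$ are disjoint, so all these identifications can be made together. Thus $\sum_j\ell_j\le W$, and the key has size at most $3W$. □

Listing the positions of the exceptions would take about $W\log N$ bits. The last step of the proof removes the logarithm.

The lemma settles case (b) of Def. 4. One state of the lasso is reached from another by at most two stretches, the first running through the closing transition if necessary.

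**Lemma 1.2** *If $(M,M')$ is a $W$-equilibrium of a discounted game, its play $\omega$ has properties 1 and 2.*

**Proof.** Any automaton for A compatible with $\omega$ produces $\omega$ against $M'$, so it is a best reply. This gives property 1.

Let $n'=|M'|$. Let $G$ and $G'$ be the graphs of the transitions of $M$ and $M'$ used in $\omega$. These transitions are tight, for B and for A respectively.

Every lasso in $G$ is therefore a best reply for B, and has length at least $n'-W$. Likewise every lasso $\omega'$ in $G'$ has $\mathrm{comp}_A(\omega')\ge n-W$, and so length at least $n-W$. It follows that $|n-n'|\le W$, and that
$$\text{every lasso in } G \text{ has length at least } n-2W. \tag{1}$$

Follow $\omega$ until $M'$ first repeats a state. This gives a lasso $\omega'$ in $G'$ of some length $N'$, whose first $N'$ rounds are those of $\omega$. We have $n-W\le N'\le n+W$, and hence $\mathrm{comp}_A(\omega')\ge N'-2W$. By Lemma 1.1,
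$$\text{every stretch of the first } n-W \text{ rounds of } \omega \text{ has a key of size at most } 6W. \tag{2}$$

Let $q_t$ be the state of $M$ in round $t$. The states $q_t$ with $t\le n-2W$ are distinct by (1). Call them the *spine*. At most $2W$ states lie off the spine, and by (2) any forward path along the spine is a piece.

Call $q_i$ *early* if $i<n-4W$. At most $4W+1$ states of $M$ are not early. Suppose a simple path in $G$ leaves an early state $q_i$ and next meets the spine at $q_l$. Then $l>i$, since otherwise we obtain a lasso of length at most $i+2W$, contrary to (1).

Now take a simple path in $G$ from $p$ to $p'$. If it has no early state, it has at most $4W$ steps and is a piece. Otherwise let

- $q_i$ be its first early state;
- $q_j$ be its spine state of smallest index;
- $q_k$ be its last spine state, so that $k\ge j$.

The parts of the path from $p$ to $q_i$ and from $q_k$ to $p'$ have at most $4W+1$ steps each, so they are pieces. If $j=i$, join them along the spine.

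If $j<i$, then $q_j$ is early and comes after $q_i$ on the path. Let $q_l$ be the last spine state on the path before $q_j$. Since $l>j$, the state $q_l$ cannot be early, and so $l>i$. The part from $q_l$ to $q_j$ has at most $2W+1$ steps. Hence
$$p\to q_i\to q_l\to q_j\to q_k\to p',$$
with the second and fourth legs along the spine, consists of five pieces. □

This completes the proof of Theorem 1. □

The next proposition brings in the limit of means. It is a form of the theorem of Abreu and Rubinstein, and we prove it for completeness.

**Proposition 1** *If $(M,M')$ is a $0$-equilibrium under the limit of means, then $M$ is $0$-thrifty.*

**Proof.** The periodic part of the play is a closed walk in $M$. One of its simple cycles gives B at least the same mean. Join that cycle to the initial state by a shortest path of transitions used in the play. The resulting lasso $L$ is a best reply for B. Define $L'$ in $M'$ likewise. Writing $|L|$ for length,
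$$|M'|\le\mathrm{comp}_B(L)\le|L|\le|M|\le\mathrm{comp}_A(L')\le|L'|\le|M'|.$$
So all these numbers are equal, and each lasso visits every state of its automaton.

Let $X$ and $Y$ be the sets of actions that A and B use in the equilibrium play. By Lemma 1.1 with $W=0$ and the roles exchanged, A's action along $L$ is a function of B's. This function maps a subset of $Y$ onto $X$, so $|X|\le|Y|$. Symmetrically $|Y|\le|X|$, and so the function is injective.

Thus $b_t=\varphi(a_t)$ along $L$ for some $\varphi$. Any automaton for A compatible with $L$ now yields one for B: play $\varphi(\lambda(q))$, and on input $a$ move to $q\cdot\varphi(a)$. Hence $\mathrm{comp}_A(L)\ge\mathrm{comp}_B(L)=|M|$. □

In many games it is enough that A alone economizes.

**Proposition 2** *Suppose that for each $a$ the payoffs $\pi_B(a,b)$ are distinct integers that differ by at most $\Delta$. Let $\delta>\Delta/(\Delta+1)$ be rational. Let $M$ and a pure strategy of B, of any complexity, be best replies to each other. If no best reply of A has fewer than $|M|-W$ states, then $M$ is $W$-thrifty.*

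**Proof.** In lowest terms, the numerator of $\delta$ exceeds $\Delta$. Suppose some state has two tight transitions. Continue each by using a fixed tight transition at every state. The differences $d_0,d_1,\dots$ of the two payoff streams are integers, eventually periodic with some period $c$, and $0<|d_0|\le\Delta$.

Then $(1-x^c)\sum_t d_tx^t$ is an integer polynomial with constant term $d_0$ and root $\delta$. The numerator of $\delta$ must divide $d_0$, which is impossible. So tight transitions are unique, and the play is a lasso of $M$. Every automaton compatible with it is a best reply for A, which gives condition (b). □

For the PD with payoffs $5,3,1,0$, this applies to every rational $\delta>2/3$.

**Example.** For $y\in\{C,D\}^\ell$, let both players of the PD use the automaton that follows
$$(D,D)^{r_0}\,(y_1,y_1)\cdots(y_\ell,y_\ell)\,(D,D)\,(C,C)^\infty$$
and restarts after any deviation. It has $n=r_0+\ell+2$ states.

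Every simple cycle except the final loop gives the opponent a mean below $R$. So for $\delta$ near 1 the displayed play is the only best reply. Since the players' actions agree, a compatible automaton that repeated a state in the first $n$ rounds would play the last $D$ again. Hence the pair is a $0$-equilibrium.

This gives $2^{n-r_0-2}$ different $0$-thrifty automata. In each, random play needs exponential time to reach the last state.

## 4 Learnable and Unlearnable Equilibria

### 4.1 Unlearnable Equilibria

Both lower bounds use the following *counting observation*. Suppose an automaton receives the same input for $r$ rounds, and then plays an action it did not play in any of them. Its states in these $r+1$ rounds are distinct, since a repetition would make the new action appear sooner.

The first bound uses the familiar combination lock [Moore, 1956; Fortnow and Whang, 1994; Mor *et al.*, 1996]. We only have to measure its waste.

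**Theorem 2** *Consider the PD, with $W\ge2$, $n\ge W+r_0$, and $\delta$ close enough to 1. There is a family of connected $n$-state automata, each in a $W$-equilibrium, with the following property. Against a uniformly chosen member, any learner that stops within $t$ rounds is correct with probability at most $(t+1)\,2^{1-W}$.*

**Proof.** Put $\ell=W-1$ and $r=n-W$. For $y\in\{C,D\}^\ell$, consider the lasso of length $n$
$$\omega_y=(D,y_1)\cdots(D,y_\ell)\,(D,D)^r\,(C,C)^\infty.$$
A's automaton $M_y$ follows it and restarts after any deviation by B. B's automaton follows it, and after any deviation by A it enters one extra state that defects forever.

Every simple cycle of $M_y$ except the final loop gives B a mean below $R$. So for $\delta$ near 1, $\omega_y$ is strictly her best lasso. A best reply cannot deviate from it, because the first deviation would close another lasso of tight transitions. A deviation by A limits all his later payoffs to $P$, so for $\delta$ near 1 he strictly loses too.

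Thus every best reply of either player is compatible with $\omega_y$. By the counting observation it has at least $r+1=n+1-W$ states. The pair is a $W$-equilibrium.

Fix the learner's coins. Until she sees $C$, she behaves as she would against constant $D$. She can see $C$ only after playing $y$ in consecutive rounds. Within $t$ rounds this happens for at most $t$ values of $y$.

For all other values her output is the same. It is correct for at most one of them, because $M_y$ and $M_{y'}$ have no equivalent states when $y\ne y'$. Indeed, from equivalent states a common word would bring both automata to their only $C$-state, and $D$ would then restart both. The word $yD^r$ would now bring only $M_y$ to its $C$-state. □

With a third player, the states of a lock can also serve another purpose, and then they are not wasted.

**Theorem 3** *There is a fixed three-player game with the following property. For every $k\ge1$ and $\delta\in(0,1)$, it has $2^k$ $0$-equilibria with at most $k+2$ states per player, each paying 1 in every round from $2k+2$ on. A learner who replaces player 3 in a uniformly chosen one earns anything in the first $t$ rounds with probability at most $t\,2^{-k}$.*

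**Proof.** The actions are $0,1,*,g$, and each automaton reads the actions of both other players. Everyone receives 1 when players 2 and 3 both play $g$, and 0 otherwise. Fix $y\in\{0,1\}^k$.

- $M_1$ has states $c_1,\dots,c_k$ that play 0, followed by an absorbing state that plays $*$. It starts at $c_1$. From $c_i$ it advances when players 2 and 3 play $(0,*)$, and otherwise returns to $c_1$.
- $M_2$ also starts at $c_1$ and has states $c_1,\dots,c_k$ that play 0. From $c_i$ it advances when players 1 and 3 play $(0,*)$ or $(*,y_i)$, and otherwise returns to $c_1$. From $c_k$, the first of these inputs leads to a state that plays $*$ and then moves to $c_1$. The second leads to an absorbing state that plays $g$.
- $M_3$ plays $*$ until players 1 and 2 play $(*,*)$. It then plays $y_1,\dots,y_k$, and then $g$ forever.

The sizes are $k+1$, $k+2$ and $k+2$, and the play is
$$(0,0,*)^k\,(*,*,*)\,(*,0,y_1)\cdots(*,0,y_k)\,(*,g,g)^\infty.$$

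Suppose player 1 or player 2 changes strategy. $M_3$ first plays $g$ exactly $k+1$ rounds after the first $(*,*)$. The other of the two players cannot be made to play $*$ before round $k+1$. So nothing is earned before round $2k+2$, and earning in that round requires the deviator to begin with $0^k*$. His input is constant during the zeros, so he needs $k+1$ states. Player 2 needs one more for $g$.

Suppose player 3 changes strategy. Then $M_1$ and $M_2$ move in step until she plays $*$ in $k$ consecutive rounds. They next play $(*,*)$, and then $(*,0)$ until she plays $y$ in consecutive rounds. Again nothing is earned before round $2k+2$. Earning in that round requires $*^k$, any one action, and then $yg$. By the counting observation $yg$ takes $k+1$ states, and $*$ takes another. The profile is therefore a $0$-equilibrium.

What the learner sees does not depend on $y$ until $M_2$ plays $g$, and this requires her to have played $y$. For fixed coins, at most $t$ values of $y$ allow this within $t$ rounds. □

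The learner here is never trapped. After any history, the word $*^{k+1}y$ opens the lock.

### 4.2 Learnable Equilibria

**Theorem 4** *There is a randomized algorithm that, given $Q$, $W$ and $\eta\in(0,1)$, learns every $W$-thrifty automaton with at most $Q$ states, with error $\eta$, in time*
$$2^{O(W)}\,\mathrm{poly}\big(Q,\log(2/\eta)\big).$$

**Proof.** There are two stages. Here we show that B can refute any wrong model without help. In Section 4.3 we turn these refutations into a learning algorithm.

Let $M$ be A's automaton, with $n\le Q$ states. Let $H$ be a model with at most $Q$ states and current state $x_0$. Delete the states unreachable from $x_0$, and merge equivalent states. Then choose:

- for each state $x$, a word $\gamma_x$ of length less than $Q$ with $x_0\cdot\gamma_x=x$, where $\gamma_{x_0}$ is empty;
- a set $Z$ of at most $Q^2$ words, each of length at most $Q$, that contains a one-letter word and separates every two states of $H$.

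All this takes polynomial time.

A *script* consists of a state $x$ of $H$, seven keys of size at most $6W+1$, seven durations in $\{0,\dots,Q\}$, and a word $z\in Z$. Its *test word* is computed by simulating $H$ from $x_0$. First play $\gamma_x$. Then let each key in turn answer the actions of $H$ for its duration. Finally play $z$.

A test word has length at most $9Q$. The number of scripts is at most a bound $\Gamma=2^{O(W)}\mathrm{poly}(Q)$ that does not depend on $H$.

**Lemma 4.1** *If a state $q$ of $M$ is not equivalent to $x_0$, then some test word separates them.*

**Proof.** Assume that none does. Say that a state of $M$ *resembles* a state of $H$ if no word of $Z$ separates them. A state of $M$ resembles at most one state of $H$, and the two play the same action.

*The model is correct on a large set of states.* Take a path of $M$ that starts at $q\cdot\gamma_x$ and consists of at most seven pieces. Let $v$ be B's actions on it. Form the script with the state $x$, the keys and lengths of these pieces, and any $z\in Z$.

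By assumption, $M$ and $H$ play the same actions along the test word. By induction on the rounds, the keys therefore see A's actions on the chosen path and answer with B's. So the test word is $\gamma_xvz$. As $z$ was arbitrary,
$$q\cdot\gamma_xv \ \text{ resembles }\ x\cdot v. \tag{3}$$

Let $U_0=\{q\cdot\gamma_x : x\in H\}$. By (3) with $v$ empty, $|U_0|=|H|$. Let $V$ be the set of states reached from $U_0$ by at most six pieces. Each $p\in V$ resembles a unique state $f(p)$ of $H$. A single step can serve as a seventh piece, so $p\cdot b$ resembles $f(p)\cdot b$ for every $b$. Consequently,
$$H,\text{ started at } f(p),\text{ reproduces every path of } M \text{ from } p \text{ that stays in } V. \tag{4}$$

*Few states lie near $U_0$.* Let $U_d$ be the set of states reached from $U_0$ in at most $d$ steps, and put $U=U_{W+1}$. A shortest path from $U_0$ to a state of $U$ is a single piece. We claim that
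$$|U|\le|H|+W. \tag{5}$$

Let $\omega$ be the play given by Theorem 1. Suppose first that it visits $U$, and let $p$ be the first state of $U$ it visits. By property 2, all its later states are within five pieces of $p$, so they lie in $V$. By (4), $H$ started at $f(p)$ reproduces the rest of $\omega$.

Now remove $U$ from $M$ and add a copy of $H$. Redirect to $f(p)$ every transition that entered $U$. If the initial state was in $U$, make $f(p)$ initial. The new automaton follows $M$ until $\omega$ first reaches $U$, and follows $H$ afterwards. It is therefore compatible with $\omega$. If $\omega$ never visits $U$, the same construction works with any state of $H$ in place of $f(p)$.

The new automaton has $n-|U|+|H|$ states. By property 1 this is at least $n-W$, which proves (5).

*The model is correct everywhere.* By (5), the chain $U_0\subseteq U_1\subseteq\dots\subseteq U_{W+1}$ gains at most $W$ states in $W+1$ steps. So $U_d=U_{d+1}$ for some $d\le W$. This set is closed under all transitions, contains $q$, and lies in $V$. By (4), $q$ is equivalent to $f(q)=x_0$, a contradiction. □

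A uniformly random script thus exposes a wrong model with probability at least $1/\Gamma$, whichever state $M$ is in.

### 4.3 The learning algorithm

We use the following result of Angluin [1987]. She states it for two outputs, and her proof is unchanged for any finite number.

> There are a deterministic algorithm $L^*$ and a polynomial $F$ with the following property. Let $q$ be a state of an automaton with at most $Q$ states. $L^*$ may ask for $\mathrm{out}(q,w)$ for any word $w$, and may propose models. Suppose its questions are answered correctly, and each wrong proposal is answered by a word of length at most $m$ that separates it from $q$. Then within $F(Q,m)$ steps it proposes a model equivalent to $q$, and all its proposals up to then have at most $Q$ states.

B cannot return $M$ to a fixed state. Following [Rivest and Schapire, 1993], she plays a word $h$ before each experiment and keeps a separate copy of $L^*$ for each response to $h$. If the response does not determine the state reached, a copy may fail, and she uses the failure to improve $h$.

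For a constant $c$ fixed below, set
$$\rho=\big\lceil c\,\Gamma\ln(2Q\Gamma/\eta)\big\rceil,\qquad \Lambda=F(Q,9Q\rho)+9Q\rho,\qquad E=Q\big\lceil\Lambda\ln(2Q/\eta)\big\rceil.$$
A copy *fails* if it exceeds $\Lambda$ steps, stops with an error, or proposes a model with more than $Q$ states. Each copy has a log of the words played on its behalf.

```
Learn(Q, W, η):
h ← empty word
Repeat for at most E epochs {
  Discard all copies of L* and their logs
  Loop {
    Play h, and let σ be A's response
    Run the copy L[σ] (new if necessary) to its next request
    If it fails:
      pick w uniformly from its log; h ← hw; end the epoch
    If it asks about a word w:
      play w, log w, and report A's response
    If it proposes a model H:
      ρ times: play the test word of a random script for the
               current state of H, and advance H along that word
      If H predicted every action: return H at its current state
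      Else log the concatenation of the ρ words,
           and report it as a separating word
  }
}
```

Figure 1: The learning algorithm

**Lemma 4.2** *The probability that all $E$ epochs end in failure is at most $\eta/2$.*

**Proof.** Partition the states of $M$ by their response to $h$. Extending $h$ never merges classes, so the partition can be strictly refined at most $Q-1$ times.

Consider a copy that fails. Its log is nonempty, since $L^*$ cannot fail before receiving any answer. Let $q$ be the state from which the first logged word was played.

Suppose every logged word $w$ drew the response $\mathrm{out}(q,w)$. Then all the copy's questions were answered correctly for $q$, and all its proposals were validly refuted. Its failure would contradict Angluin's theorem. So some logged word $w$ was played from a state $q'$ that $w$ separates from $q$.

Both $q$ and $q'$ were reached by playing $h$ and seeing the same response. Hence $hw$ separates two states that $h$ does not. The log has at most $\Lambda$ words, so each failure strictly refines the partition with conditional probability at least $1/\Lambda$.

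Divide the epochs into $Q$ equal blocks. If every epoch fails, some block contains no refinement. This has probability at most $Q(1-1/\Lambda)^{E/Q}\le\eta/2$. □

**Lemma 4.3** *For a large enough constant $c$, the algorithm returns a wrong model with probability at most $\eta/2$.*

**Proof.** Equivalent states have equivalent successors. So a model that is wrong after its $\rho$ tests was wrong before each of them. By Lemma 4.1, a given proposal passes all its tests and is then wrong with probability at most
$$(1-1/\Gamma)^\rho\le\xi^{-c},\qquad\text{where }\xi=2Q\Gamma/\eta\ge2.$$

An epoch has at most $Q$ copies, because the response to $h$ is determined by the state from which $h$ is played. There are therefore at most $EQ\Lambda$ proposals. This number is at most $(c\xi)^d$, for a constant $d$ independent of $c$. For large $c$ we have $(c\xi)^d\xi^{-c}\le1/\xi\le\eta/2$. □

Each epoch runs the loop at most $Q\Lambda+1$ times. Every logged word has length at most $\Lambda$, so $|h|\le E\Lambda$. The numbers of rounds and of computation steps are thus polynomial in $Q$, $\Gamma$ and $\log(2/\eta)$. This completes the proof of Theorem 4. □

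**Corollary** *In every finite two-player game, under discounting or the limit of means, every Abreu–Rubinstein equilibrium automaton is learnable in polynomial time. In the discounted PD, the automata with at most $Q$ states that belong to $W(Q)$-equilibria, for some discount factor, are learnable in time polynomial in $Q$ if and only if $W(Q)=O(\log Q)$.*

**Proof.** Combine Theorem 4, Proposition 1 and Theorem 2. □

Once B has a correct model, she can compute an exact best reply for the rest of the game. If $M$ is connected, her experiments have closed off no part of it. If $M$ belongs to a $0$-equilibrium, the equilibrium play visits all its states, so she can rejoin that play from wherever she stopped.

B can also do without the bounds $Q$ and $W$. For $j=1,2,\dots$ she runs the algorithm with parameters $(2^j,j,2^{-j})$, cutting each run off at its time bound. The first $j$ runs take time $2^{O(j)}$. Once $j\ge\max(W,\log_2n)$, run $j$ is correct with probability at least $1-2^{-j}$.

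## 5 Conclusions and Future Work

The worst-case time needed to learn a two-player equilibrium automaton is exponential in its waste and polynomial in its size. The same preference for fewer states that restricts equilibrium payoffs in the Abreu–Rubinstein model also lets a newcomer discover the equilibrium strategy by playing. Theorem 3 shows that this is special to two players.

Several questions remain open. For the PD we have a lower bound of order $2^W$ and an upper bound of $2^{O(W)}\mathrm{poly}(n)$, and we have not determined the base of the exponent. Under the limit of means we have covered all $0$-equilibria, and those $W$-equilibria whose play is a lasso of A's automaton. We do not know whether the lasso condition can be dropped for $W>0$.

Our arguments also rely on exact observation and on a fixed opponent. It would be interesting to know whether economy of states still helps when actions are observed with noise, or when both players learn.

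## References

[Abreu and Rubinstein, 1988] D. Abreu and A. Rubinstein. The structure of Nash equilibrium in repeated games with finite automata. *Econometrica*, 56(6):1259–1281, 1988.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Chen, 2010] H. Chen. Bounded rationality, strategy simplification, and equilibrium. arXiv:1002.4577, 2010.

[Chow, 1978] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering*, 4(3):178–187, 1978.

[Fortnow and Whang, 1994] L. Fortnow and D. Whang. Optimality and domination in repeated games with bounded players. In *Proc. 26th STOC*, 1994.

[Freund *et al.*, 1995] Y. Freund, M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, and R. Schapire. Efficient algorithms for learning to play repeated games against computationally bounded adversaries. In *Proc. 36th FOCS*, 1995.

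[Hernández and Solan, 2016] P. Hernández and E. Solan. Bounded computational capacity equilibrium. *Journal of Economic Theory*, 163:342–364, 2016.

[Moore, 1956] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[Mor *et al.*, 1996] Y. Mor, C. V. Goldman, and J. S. Rosenschein. Learn your opponent's strategy (in polynomial time)! In *Adaption and Learning in Multi-Agent Systems*, LNCS 1042. Springer, 1996.

[Muhammad and Joseph, 2026] O. Muhammad and A. M. Joseph. Equilibrium thresholds in the repeated prisoner's dilemma with state costs. arXiv:2611.36033, 2026.

[Neyman, 1985] A. Neyman. Bounded complexity justifies cooperation in the finitely repeated prisoners' dilemma. *Economics Letters*, 19:227–229, 1985.

[Neyman, 1998] A. Neyman. Finitely repeated games with finite automata. *Mathematics of Operations Research*, 23:513–552, 1998.

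[Rivest and Schapire, 1993] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

[Ron and Rubinfeld, 1997] D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27:69–96, 1997.

[Rubinstein, 1986] A. Rubinstein. Finite automata play the repeated prisoner's dilemma. *Journal of Economic Theory*, 39:83–96, 1986.

[Vaandrager and Melse, 2025] F. Vaandrager and I. Melse. New fault domains for conformance testing of finite state machines. In *Proc. 36th CONCUR*, 2025. arXiv:2410.19405.

[Vasilevskii, 1973] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 9(4):653–665, 1973.
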